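# Space-time trade-offs of contraction trees

Claude

*Autonomous unpublished manuscript*

**Abstract.** The edge and vertex congestions of a contraction tree are the exponents of the space and time needed to contract a tensor network along it. O'Gorman asked whether the two can be minimized together and, if not, how they trade off, especially on grids. We show that the trade-off is essentially arbitrary. Every nonempty set of pairwise incomparable integer pairs $(e,v)$ with $e+2\le v<3e/2$ is exactly the Pareto frontier of some induced subgraph of the square lattice, while every contraction tree satisfies $e\le v\le 3e/2$. It follows that the best factor within which one tree can always approximate both congestions is $\sqrt{3/2}$. We also determine the frontiers of rectangular grids with sides at least 7 and of cubic grids with sufficiently large even side. On the $n\times n$ grid with $n\ge 8$ even, saving the last unit of edge congestion raises the vertex congestion from $n+3$ to $3n/2$. Our lower bounds concern contraction along a single tree, without recomputation.

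## 1 Introduction

A tensor network is usually evaluated by merging its tensors two at a time, and the order of the merges determines the cost. Markov and Shi [9] showed that the best time exponent is governed by the treewidth of the line graph. O'Gorman [10] described both time and space in terms of a *contraction tree* $T$, whose leaves are the tensors and through which the wires are routed. The vertex congestion $\mathrm{vc}(T)$ is the largest number of wires passing through a vertex of $T$, and the edge congestion $\mathrm{ec}(T)$ is the largest number passing through an edge. With bond dimension 2, contraction along $T$ takes time $2^{\mathrm{vc}(T)}$ and space $2^{\mathrm{ec}(T)}$, up to factors linear in the number of tensors.

Each of the minima $\mathrm{vc}(G)$ and $\mathrm{ec}(G)$, taken over the contraction trees of a graph $G$, has been studied on its own. The first is one more than the treewidth of the line graph [5]. The second is the carving width, which Seymour and Thomas [11] showed to be efficiently computable for planar graphs; see [3] for its use in contraction. Bienstock's inequalities [1] relate the two, and they hold for each tree:
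$$\mathrm{ec}(T)\le \mathrm{vc}(T)\le \tfrac32\,\mathrm{ec}(T). \tag{1}$$

These inequalities give the two guarantees of [10, Theorem 1]. One can have both exponents at most $\mathrm{vc}(G)$, or space exponent $\mathrm{ec}(G)$ and time exponent at most $\frac32\mathrm{ec}(G)$. O'Gorman left open whether a single tree can attain both minima, and otherwise what the trade-off is, singling out two- and three-dimensional grids. Practical optimizers target either quantity [4, 6]. Jakes-Schauer, Anekstein and Wocjan [7] gave experimental evidence that, on planar networks, minimizing space is generally a good way to limit time. We know of no published characterization of the trade-off.

We compare pairs of numbers coordinatewise. The *frontier* $F(G)$ is the set of minimal pairs $(\mathrm{ec}(T),\mathrm{vc}(T))$, where $T$ ranges over the contraction trees of $G$. Our main result is that (1) is essentially the only restriction on it.

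**Theorem 1.** *Let $P$ be a nonempty set of pairwise incomparable integer pairs $(e,v)$, each satisfying $e+2\le v<3e/2$. There is a 2-connected induced subgraph $G_P$ of the square lattice with $F(G_P)=P$. It has at most $2\,\mathrm{ec}(G_P)\,\mathrm{vc}(G_P)$ vertices.*

Of the pairs allowed by (1), this omits only those with $v\in\{e,\,e+1,\,3e/2\}$. A frontier with two points already shows that both of O'Gorman's guarantees can be tight, up to an additive 2, on the same planar graph, with no useful compromise between them.

**Corollary 2.**

1. *For all integers $k,\ell$ with $k+3\le \ell\le\lceil 3k/2\rceil-2$, there is an induced subgraph $G$ of the square lattice with $\mathrm{ec}(G)=k$ and $\mathrm{vc}(G)=\ell$ such that every contraction tree has $\mathrm{ec}(T)\ge \ell-2$ or $\mathrm{vc}(T)\ge\lceil 3k/2\rceil-1$.*
2. *Every graph has a contraction tree whose two congestions are both within a factor $\sqrt{3/2}$ of their minima. No smaller constant has this property, even for induced subgraphs of the square lattice.*

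The two objectives also conflict on ordinary grids, where we can list the optimal choices.

**Theorem 3.** *Let $7\le m\le n$. The frontier of the $m\times n$ grid is $\{(m+1,m+3)\}$, unless $m=n$ is even, in which case it is $\{(n,3n/2),\ (n+1,n+3)\}$.*

**Theorem 4.** *For all sufficiently large even $n$, the frontier of the $n\times n\times n$ grid is*
$$\{(n^2,\ 3n^2/2),\quad (n^2+n,\ n^2+3n),\quad (n^2+n+1,\ n^2+n+4)\}.$$
*For all sufficiently large odd $n$, the last two pairs are exactly the points $(e,v)$ of the frontier with $v<3n^2/2$.*

The carving width of even grids was found by Kozawa, Otachi and Yamazaki [8], and we claim no novelty for the values of $\mathrm{ec}(G)$ alone. Theorems 3 and 4 give the price of attaining them. For example, on a large even square grid, *every* tree of minimum edge congestion is slower than a plain sweep by a factor of at least $2^{n/2}/O(n^2)$.

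In Section 2, we fix notation. In Section 3, we show that it suffices to consider trees in which every intermediate subnetwork is connected. In Section 4, we prove Theorem 1 and Corollary 2. In Section 5, we treat rectangular grids. In Section 6, we consider other cost models, and in Section 7 we list some remaining questions. Appendix A contains the proof of Theorem 4.

## 2 Background

Graphs are finite, simple and unweighted, and have at least three vertices. Let $[n]=\{1,\dots,n\}$. For disjoint sets of vertices, $w(X,Y)$ is the number of edges between $X$ and $Y$, and $w(X,Y,Z)=w(X,Y)+w(X,Z)+w(Y,Z)$. We write $\partial X$ for the number of edges leaving $X$. An edge is *cut* by a partition if its ends lie in different parts.

### 2.1 Contraction trees and congestion

**Definition 5 (Contraction tree).** A *contraction tree* of $G$ is a tree whose leaves are the vertices of $G$ and whose internal vertices have degree three. Deleting an edge of the tree partitions $V(G)$ into two sets, each called a *side*. Deleting an internal vertex partitions $V(G)$ into three sides, called the *parts* of that vertex.

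A side with at least two elements is the union of two parts of an internal vertex. We say that it *splits* into them.

**Definition 6 (Congestion and load).** The congestion of a tree edge with side $X$ is $\partial X$. The congestion of an internal vertex $t$ with parts $X,Y,Z$ is
$$\mathrm{con}(t)=w(X,Y,Z)=\tfrac12(\partial X+\partial Y+\partial Z). \tag{2}$$
The *load* of $t$ is the pair $(\max\{\partial X,\partial Y,\partial Z\},\ \mathrm{con}(t))$.

A leaf has the same congestion as its edge, so $(\mathrm{ec}(T),\mathrm{vc}(T))$ is the coordinatewise maximum of the loads. Both inequalities in (1) follow from (2).

### 2.2 Contraction costs

We use the model of [10], in which tensors are dense arrays and merges are schoolbook matrix multiplications. With bond dimension 2, the tensor of a side $X$ has $2^{\partial X}$ entries, and the merge at $t$ takes time $2^{\mathrm{con}(t)}$. For a network of $N$ tensors, the total time lies between $2^{\mathrm{vc}(T)}$ and $2N\cdot 2^{\mathrm{vc}(T)}$. The space lies between $2^{\mathrm{ec}(T)}$ and $2N\cdot2^{\mathrm{ec}(T)}$. Adding a root to specify the last merge changes neither congestion.

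### 2.3 Sweeps

A *sweep* of a set builds it by adding one vertex at a time, and so corresponds to a caterpillar subtree. The edges of this subtree have congestions $\deg(u)$, for the vertices $u$, and $\partial S$, for the prefixes $S$. The step that adds $u$ to $S$ has congestion
$$\partial S+\#\{\text{neighbors of $u$ outside $S$}\}. \tag{3}$$

## 3 Connected contraction trees

Call a contraction tree *connected* if each of its sides induces a connected subgraph. Seymour and Thomas [11] proved that a 2-connected graph has a connected tree of minimum edge congestion. We adapt their exchange argument to control both congestions, one vertex at a time.

**Lemma 7.** *Let $T$ be a contraction tree of a 2-connected graph. There is a connected contraction tree $T'$ such that every load of $T'$ is at most some load of $T$.*

*Proof.* Among the trees satisfying the condition on loads, choose $T'$ to minimize $\sum_t 2^{\mathrm{con}(t)}$, where the sum is over internal vertices. We show that any two parts of any internal vertex are joined by an edge of $G$. Every side is then connected, by induction on its size.

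Suppose instead that some vertex $s$ has parts $X_1,X_2,Y$ with $w(X_1,X_2)=0$, and choose such a triple with $|Y|$ least. Since $G$ has no cut vertex, $|Y|\ge2$. Hence $s$ has a neighbor $t$ with parts $X_1\cup X_2,\ Y_1,\ Y_2$. Put $w_{ij}=w(X_i,Y_j)$ and $d=w(Y_1,Y_2)$.

The matrix $(w_{ij})$ has no zero row, because $G$ is connected. It has no zero column, because otherwise $t$ would contradict the minimality of $|Y|$. We may therefore number $Y_1,Y_2$ so that $w_{11},w_{22}>0$. If all four entries are positive, we also arrange that $w_{11}+w_{22}\ge w_{12}+w_{21}$.

Reattach the four subtrees so that $X_1$ is merged with $Y_1$, and $X_2$ with $Y_2$. The only new tree edge has congestion $w_{12}+w_{21}+d$. Compare this with
$$\partial Y_1=w_{11}+w_{21}+d,\qquad \partial Y_2=w_{12}+w_{22}+d .$$
The new congestion is at most $\partial Y_1$ if $w_{12}=0$, at most $\partial Y_2$ if $w_{21}=0$, and at most their average otherwise. Also $\partial X_i\le\partial(X_1\cup X_2)$. The two new vertices have congestions $\mathrm{con}(t)-w_{22}$ and $\mathrm{con}(t)-w_{11}$.

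Both new loads are thus at most the load of $t$. Together, the new vertices contribute at most $2^{\mathrm{con}(t)}$ to the sum, in place of $2^{\mathrm{con}(s)}+2^{\mathrm{con}(t)}$. This contradicts the choice of $T'$. ∎

## 4 Networks with a prescribed frontier

### 4.1 Stepped pyramids

Consider first a piece of the lattice shaped like an inverted T, with a horizontal bar of height $a$ and a stem of width $2b$, where $b<a$. We can separate its three arms by cutting across the foot of the stem and down through the middle of the bar. The resulting load is $(a+b,\ a+2b)$. To obtain a whole frontier, we replace each of the two inner corners by a staircase, so that every step offers a different way to make this cut.

Write $P=\{(e_1,v_1),\dots,(e_r,v_r)\}$ with $e_1<\dots<e_r$ and $v_1>\dots>v_r$. Set
$$a_i=2e_i-v_i,\qquad b_i=v_i-e_i\qquad(i\in[r]).$$
Then $a_i+b_i=e_i$ and $a_i+2b_i=v_i$, and the hypothesis of Theorem 1 says that $2\le b_i<a_i$. Also set $(a_0,b_0)=(0,e_1)$ and $(a_{r+1},b_{r+1})=(v_r,0)$. The $a_i$ strictly increase and the $b_i$ strictly decrease. Define
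$$R=\bigcup_{i=0}^{r}\,[-b_i,b_i]\times[0,a_{i+1}].$$

```
               +-------+                 y = a_3
               |   Z   |
           +---+.......+---+             y = a_2
           |       :       |
   +-------+       :       +-------+     y = a_1
   |       X       :       Y       |
   +---------------+---------------+     y = 0
 -b_0    -b_1 -b_2 0  b_2 b_1     b_0
```

*Figure 1. The region $R$ for $r=2$, not to scale. The dotted cut has load $(e_2,v_2)$.*

The vertices of $G_P$ are the unit cells of $R$, and two cells are adjacent when they share a unit segment. There are at most $2e_1v_r$ cells. The graph is 2-connected, because each rectangle induces a 2-connected grid and consecutive rectangles share at least two cells.

Call the segment $[-b_0,b_0]\times\{0\}$ the *base*. Call the rest of the boundary of $R$, together with the endpoints of the base, the *roof*. The construction has the following property:
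$$\text{if $(x,y)$ is on the roof, then } (y+|x|,\ y+2|x|)\ge(e_i,v_i)\text{ for some } i\in[r]. \tag{4}$$
Indeed, a point of the roof satisfies $y\ge a_j$ and $|x|\ge b_j$ for some $0\le j\le r+1$. If $j\in[r]$, take $i=j$. If $j=0$, the pair is at least $(e_1,2e_1)\ge(e_1,v_1)$. If $j=r+1$, it is at least $(v_r,v_r)\ge(e_r,v_r)$.

### 4.2 The frontier of a pyramid

The lower bound is witnessed by a single matrix multiplication.

**Lemma 8.** *Every contraction tree of $G_P$ has an internal vertex whose load is at least some point of $P$.*

*Proof.* By Lemma 7, we may assume that the tree is connected. Mark three cells: the bottom left cell, the bottom right cell, and the top cell $[0,1]\times[v_r-1,v_r]$. Let $t$ be the vertex of the tree at which the paths between these three leaves meet. Let $X,Y,Z$ be its parts containing them, in that order.

Assign each unit segment of the boundary of $R$ to the part containing its cell. The segments assigned to $X$ form a single arc. Otherwise, since $X$ and its complement are both connected, two disjoint curves in the disc $R$ would join interleaved pairs of boundary points. The same holds for $Y$ and $Z$.

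The boundary is thus divided into three arcs. By the choice of the marked cells:

- the arcs of $X$ and $Y$ meet at a point $(x_0,0)$ of the base;
- the arcs of $X$ and $Z$ meet at a point $(-x_1,y_1)$ of the roof, with $x_1\ge0$;
- the arcs of $Y$ and $Z$ meet at a point $(x_2,y_2)$ of the roof, with $x_2\ge0$.

Consider the $\partial X$ unit segments that separate a cell of $X$ from a cell of $Y\cup Z$. An even number of them meet at each lattice point, except at the two ends of the arc of $X$, where the number is odd. They therefore contain a lattice path between these ends, and $\partial X$ is at least the $\ell_1$ distance between the ends. Applying this to all three parts gives
$$\partial X\ge x_0+x_1+y_1,\qquad \partial Y\ge x_2-x_0+y_2,\qquad \partial Z\ge x_1+x_2+|y_1-y_2|.$$

Put $s_j=x_j+y_j$ for $j=1,2$, so that $\partial X+\partial Y\ge s_1+s_2$. Suppose that $s_1\le s_2$; the other case follows by exchanging the indices. Then $\max\{\partial X,\partial Y\}\ge s_1$, and by (2),
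$$\mathrm{con}(t)\ge\tfrac12\,(s_1+s_2+x_1+x_2+y_2-y_1)=s_2+x_1\ge s_1+x_1 .$$
The load of $t$ is therefore at least $(y_1+x_1,\ y_1+2x_1)$, and (4) completes the proof. ∎

*Proof of Theorem 1.* The points of $P$ are incomparable. By Lemma 8, it therefore suffices to construct, for each $i\in[r]$, a tree with congestions at most $(e_i,v_i)$.

Let $Z$ consist of the cells above the line $y=a_i$. Let $X$ and $Y$ consist of the remaining cells to the left and right of $x=0$, as in Figure 1. Then $w(X,Y)=a_i$ and $w(X,Z)=w(Y,Z)=b_i$, so a vertex with these parts has load $(e_i,v_i)$. We build each part by a sweep.

Sweep $X$ column by column from the left, going up each column. A prefix has at most one horizontal edge leaving it in each of $a_i$ rows. It has one vertical edge leaving it in each column of $R$ that it partly fills. Before the sweep reaches the last $b_i$ columns of $X$, only the current column can be partly filled. Afterwards, only those $b_i$ columns can be. Every prefix $S$ therefore has $\partial S\le a_i+b_i=e_i$. Sweep $Y$ symmetrically.

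Sweep $Z$ row by row from the top, going from left to right. A prefix has at most $2b_i$ vertical edges and one horizontal edge leaving it. Since $b_i<a_i$, we have $2b_i+1\le e_i$.

In all three sweeps, the cell being added has at most two neighbors outside the prefix. By (3), each step has congestion at most $e_i+2\le v_i$. Finally, the leaf edges have congestion at most $4<e_i$.

Hence $F(G_P)=P$. In particular $\mathrm{ec}(G_P)=e_1$ and $\mathrm{vc}(G_P)=v_r$, which gives the bound on the number of vertices. ∎

*Proof of Corollary 2.* For the first statement, apply Theorem 1 to
$$P=\{(k,\ \lceil 3k/2\rceil-1),\ (\ell-2,\ \ell)\}.$$

For the second, we may assume that $G$ has an edge. Put $\theta=\mathrm{vc}(G)/\mathrm{ec}(G)$. By (1), a tree of minimum vertex congestion has edge congestion at most $\theta\,\mathrm{ec}(G)$. Likewise, a tree of minimum edge congestion has vertex congestion at most $\frac{3}{2\theta}\mathrm{vc}(G)$. One of $\theta$ and $\frac3{2\theta}$ is at most $\sqrt{3/2}$. Sharpness follows from the first statement with $\ell=\lfloor k\sqrt{3/2}\rfloor$ and $k\to\infty$. ∎

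## 5 Two-dimensional grids

For rectangles, we count cut edges in rows and columns. The next lemma does not assume that $m\le n$.

**Lemma 9.** *Let $T$ be a contraction tree of the grid with $m\ge5$ rows and $n\ge5$ columns. Suppose that both sides of some tree edge meet every row. Then $\mathrm{ec}(T)\ge m$ and $\mathrm{vc}(T)\ge m+3$. If $\mathrm{ec}(T)=m$, then $\lceil n/2\rceil\le\lfloor m/2\rfloor$ and $\mathrm{vc}(T)\ge m+\lceil n/2\rceil$.*

*Proof.* Let $u$ be the vertex in row 2 and column $\lceil n/2\rceil$. Choose a minimal side $X$ containing $u$ such that both $X$ and its complement $Y$ meet every row. Every row contains an edge leaving $X$, so $\partial X\ge m$. Let $X$ split into $X_1$ and $X_2$ at the vertex $t$. We count the edges cut by the parts of $t$.

*Suppose that one of the two, say $X_1$, meets every row.* By minimality, $u\in X_2$, and $X_2$ misses some row. Each row contains a cut edge, and each row meeting $X_2$ contains two. If $X_2$ meets at least two rows, there are at least $m+2$ horizontal cut edges, and there is another cut edge in the column of $u$. If it meets only one row, there are at least $m+1$, and both vertical edges at $u$ are cut. Either way, $\mathrm{con}(t)\ge m+3$.

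In this case $\mathrm{ec}(T)>m$. Otherwise no vertical edge would leave $X_1$ or $Y$. Both would be unions of columns, and so would $X_2$, although it misses a row.

*Suppose that neither $X_1$ nor $X_2$ meets every row.* Then every column meeting $X$ contains a cut edge. If there are at least three such columns, $\mathrm{con}(t)\ge m+3$. If there are two, the row of $u$ meets $Y$ on both sides of $u$ and contains two cut edges, so again $\mathrm{con}(t)\ge m+3$. If there is one, then $\partial X=2m\ge m+3$.

Finally, suppose in this case that $\mathrm{ec}(T)=m$. Then $X$ consists of the first or last $c$ columns, and $c\ge\lceil n/2\rceil$ because $u\in X$. We have $w(X_1,X_2)\ge c$, so $\mathrm{con}(t)\ge m+c$. One of $X_1,X_2$ has at least $\lceil m/2\rceil$ edges to $Y$. Hence $\lceil m/2\rceil+c\le m$, that is, $c\le\lfloor m/2\rfloor$. ∎

*Proof of Theorem 3.* Sweep the grid column by column, going up each column. Every prefix has $\partial S\le m+1$, so by (3) the congestions are at most $(m+1,m+3)$.

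If $m=n$ is even, we may instead sweep each quadrant row by row from its outer corner. A prefix has at most one edge leaving it in each of $n/2$ rows and $n/2$ columns, so these steps have loads at most $(n,n+2)$. Merging the quadrants into two halves gives loads $(n,3n/2)$.

For the lower bounds, Lemma 7 lets us assume that $T$ is connected. Some edge of $T$ separates the four corners of the grid into two pairs. Its sides are connected, so either both meet every row or both meet every column.

In the first case, Lemma 9 gives congestions at least $(m+1,m+3)$ unless $\mathrm{ec}(T)=m$. That exception forces $\lceil n/2\rceil\le\lfloor m/2\rfloor$, so $m=n$ is even and $\mathrm{vc}(T)\ge3n/2$. The second case is symmetric to the first if $m=n$. If $m<n$, Lemma 9 applied to the transposed grid gives congestions at least $(n,n+3)\ge(m+1,m+3)$.

The two pairs listed for even $m=n$ are incomparable because $n\ge8$. ∎

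## 6 Extensions and generalizations

If every bond has dimension $D$, the costs are powers of $D$ instead of powers of 2. For a fixed network and growing $D$, a point $(e,v)$ of the frontier means space $\Theta(D^e)$ and time $\Theta(D^v)$. Theorem 1 thus prescribes the optimal scalings with bond dimension.

The trade-offs persist in the parallel model of [10, Theorem 2]. There, the time of a rooted tree is the largest sum of the costs along a path from a leaf to the root. Every vertex lies on such a path, so the time is still at least $2^{\mathrm{vc}(T)}$.

Because Lemma 8 concerns a single vertex, it applies to any cost $\varphi$ that is a nondecreasing function of the load. On $G_P$, the least possible cost of the most expensive merge is exactly $\min_{(e,v)\in P}\varphi(e,v)$. For example, a multiplication with load $(e,v)$ has smallest dimension $2^{v-e}$. Dividing it into square blocks of that size, and multiplying the blocks by an algorithm of exponent $\omega\in[2,3]$, gives the time exponent $(3-\omega)e+(\omega-2)v$. The best tree can therefore change arbitrarily many times as $\omega$ varies, for a suitable choice of $P$.

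Another way to save space, discussed in [10, Section 6], is to remove $W$ wires at the outset and contract the remaining network once for each of their $2^W$ values. Our examples can be made resistant to this. Take $K$ disjoint copies of $G_P$. Restricting a contraction tree to a subgraph increases neither congestion, and the copies can be contracted separately, so the frontier is still $P$. Removing fewer than $K$ wires leaves one copy intact. Any such scheme therefore either makes at least $2^K$ repetitions or has congestions at least some point of $P$. This argument does not cover schemes that remove different wires at different stages.

## 7 Conclusion

For contraction along a tree, Bienstock's inequalities are essentially the only constraint on the trade-off between space and time, even for subgraphs of the square lattice. Several questions remain:

- Which frontiers containing a pair with $v\in\{e,e+1,3e/2\}$ occur?
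- Does the frontier of a large odd cube have any point besides the two in Theorem 4?
- What are the frontiers of grids in four or more dimensions?
- Can one efficiently minimize the vertex congestion of a planar graph subject to a bound on the edge congestion?

## A Three-dimensional grids

Throughout, $n\to\infty$ along an arbitrary sequence, and all sets and trees depend on $n$. The *density* of a set in the cube $[n]^3$, or in a layer, is the fraction of the vertices that it contains. Two subsets of the cube are *close* if they differ in $o(n^3)$ vertices. A *slab* is a set $\{x\le c\}$ and a *quarter* is the set $\{x\le n/2,\ y\le n/2\}$, each up to symmetries of the cube. An axis-parallel line is *mixed* for a set if it meets both the set and its complement.

The first two lemmas are the planar case, and a stability version of part of the three-dimensional case, of the edge-isoperimetric inequality of Bollobás and Leader [2]. We prove the forms that we need.

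**Lemma 10.** *Let $A\subseteq[n]^2$ have density $\alpha$, with $p$ mixed rows and $q$ mixed columns. If $p,q<n$, then $A$ or its complement lies in the product of the mixed rows and mixed columns. In all cases $\partial A\ge n\,I(\alpha)$, where $I(\alpha)=\min\{2\sqrt\alpha,\ 1,\ 2\sqrt{1-\alpha}\}$.*

*Proof.* Every unmixed row crosses every unmixed column. So if $p,q<n$, all unmixed lines lie in the same one of the two sets, and the other set lies in the product. The inequality follows from $\partial A\ge p+q\ge2\sqrt{pq}$. ∎

**Lemma 11.** *Let $X\subseteq[n]^3$ have $\partial X\le(1+o(1))n^2$ and density $\mu$ with $\frac14-o(1)\le\mu\le\frac23$. Then $X$ is close to a slab or a quarter.*

*Proof.* Choose the direction with the fewest edges leaving $X$, say $\rho n^2$ of them. Then $\rho\le\frac13+o(1)$. The traces of $X$ on any two layers perpendicular to this direction differ in at most $\rho n^2$ positions. Their densities $\alpha_j$ therefore lie in $[\lambda,\lambda+\rho]$, where $\lambda=\min_j\alpha_j$. Let $\delta$ be the average of $1-I(\alpha_j)$. Lemma 10 gives $\partial X/n^2\ge\rho+1-\delta$, so $\rho\le\delta+o(1)$.

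We claim that $\delta\le\frac89\rho+o(1)$. Either all $\alpha_j\le\frac34$ or all $\alpha_j\ge\frac14$. The proof of the claim uses only the lower bound on $\mu$, so by passing to the complement we may assume the former. Then $1-I(\alpha_j)=D(\alpha_j)$ for the convex function $D(\alpha)=\max\{0,1-2\sqrt\alpha\}$. Put $s=\frac14-\lambda$.

If $s\le0$, then $\delta=0$. If $s>\rho$, all $\alpha_j<\frac14$, and $D(\alpha_j)\le1-4\alpha_j$ gives $\delta\le 1-4\mu\le o(1)$. In the remaining case, $D(\lambda+\rho)=0$ and $D(\lambda)=4s/(1+2\sqrt\lambda)\le4\rho$. With $\sigma=s/\rho$, convexity gives
$$\delta\le D(\lambda)\,\frac{\lambda+\rho-\mu}{\rho}\le\frac{4\sigma(1-\sigma)}{1+2\sqrt\lambda}\,\rho+o(1).$$
If $s\le\frac29$, then $2\sqrt\lambda\ge\frac13$, and the coefficient of $\rho$ is at most $\frac34$. Otherwise $\sigma\ge\frac23-o(1)$, and it is at most $\frac89+o(1)$. This proves the claim, and hence $\rho=o(1)$.

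Choose a layer in which the trace $A$ of $X$ has $\partial A\le(1+o(1))n$. Since $\rho=o(1)$, the set $X$ is close to $A\times[n]$.

Suppose that all rows are mixed for $A$. Then only $o(n)$ edges leave $A$ along columns, so any two rows differ in $o(n)$ positions. Some row contains exactly one edge leaving $A$. It follows that $X$ is close to a slab. The same holds if all columns are mixed.

Otherwise, Lemma 10 places $A$ or its complement in a product of size $pq\le(\frac14+o(1))n^2$. The complement is too large. So $A$ fills all but $o(n^2)$ of the product, and $p,q=n/2+o(n)$. All but $o(n)$ mixed lines then contain exactly one edge leaving $A$. Some such row contains $q-o(n)$ vertices of $A$, so the mixed columns agree, up to $o(n)$ exceptions, with an interval at one end of $[n]$. The same holds for the mixed rows. Thus $X$ is close to a quarter. ∎

From now on, layers are perpendicular to the $x$-axis, and *lines* are parallel to it unless stated otherwise. Let $h=\lceil n/2\rceil$, and let $M$ be the layer $x=h$. Lemma 10 has the following consequence.

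($*$) *If $q$ lines avoid a set $W$, then every layer in which $W$ has density at least $\frac34$ contains at least $2\sqrt q$ edges leaving $W$.*

**Lemma 12.** *Let $U,Z,Y$ partition the cube, where $Z$ may be empty. Suppose that $U$ is close to $\{x\le c\}$ and $Y$ is close to $\{x>c'\}$, with $c,c'\in[n/5,4n/5]$. Let $w_M$ be the number of cut edges inside $M$. Then, for large $n$,*
$$w(U,Z,Y)\ge n^2+|Z\cap M|+w_M .$$

*Proof.* Suppose that $q$ lines avoid $U$ and $q'$ lines avoid $Y$. By closeness, $q,q'=o(n^2)$. A line meeting $k$ parts contains at least $k-1$ cut edges, so the lines contain at least $n^2+|Z\cap M|-q-q'$ in total.

The set $U$ has density at least $\frac34$ in at least $n/6$ layers with $x\le n/5$. By ($*$), these layers contain at least $n\sqrt q/3\ge q$ cut edges. Similarly, the layers with $x>4n/5$ contain at least $q'$. Neither family includes $M$. ∎

*Proof of Theorem 4.* We begin with the constructions. In a lexicographic sweep, each prefix has $\partial S\le n^2+n+1$, and each added vertex has at most three neighbors outside the prefix. This gives the third pair. For the other two, take the trees of Theorem 3 for the $n\times n$ grid and replace each leaf by a sweep of the $n$ vertices above it. The old congestions are multiplied by $n$, and the new ones are at most $4n+2$.

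For the lower bounds, let $T$ have congestions $(e,v)$. It suffices to prove the following for large $n$:

- (a) $e\ge n^2$;
- (b) if $v<3n^2/2$, then $e\ge n^2+n$;
- (c) if $v<n^2+3n$, then $e\ge n^2+n+1$;
- (d) $v\ge n^2+n+4$.

All four hold if $e>n^2+3n$, since $v\ge e$. We may therefore assume that every side $W$ has $\partial W\le(1+o(1))n^2$.

**Choosing a vertex.** Let $X_0$ be a minimal side of density at least $\frac13$. Its density is less than $\frac23$. By Lemma 11, we may choose coordinates so that it is close to some $\{x\le c_0\}$. Lemma 12 with $Z=\emptyset$ gives (a).

Consider any side $W$ that is close to $\{x\le c\}$ with $c\in[n/5,4n/5]$. Its sequence of layer densities has total variation at most $\partial W/n^2\le 1+o(1)$, and it descends from $1-o(1)$ in some layer to $o(1)$ in a later one. Its total ascent is therefore $o(1)$. In other words:

($**$) *The density of $W$ in any layer is at least its density in any later layer, minus $o(1)$.*

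Set $\tau=n\lfloor2n/5\rfloor+2$. If $|X_0\cap M|<\tau$, then by ($**$) the complement of $X_0$ has at least $\tau$ vertices in layer $n+1-h$. Taking the complement and reflecting if necessary, we may assume that $|X_0\cap M|\ge\tau$. The density of $X_0$ remains in $[\frac13,\frac23]$.

Suppose that a side $W\subseteq X_0$ has density at least $\frac14-o(1)$ and is close to a slab. That slab has the form $\{x\le c\}$, since any other would have $\Omega(n^3)$ vertices outside $X_0$. If also $|W\cap M|\ge\tau$, then by ($**$) it has density at least $\frac25-o(1)$ in each of the first $h$ layers. This forces $c\ge n/2-o(n)$.

Now choose a minimal side $X\subseteq X_0$ of density at least $\frac3{10}$ with $|X\cap M|\ge\tau$. By Lemma 11 and the previous paragraph, $X$ is close to $\{x\le c\}$ with $c\ge n/2-o(n)$. Let $Y$ be its complement, and let $X$ split into $X_1,X_2$ at the vertex $t$, with $|X_1|\ge|X_2|$. Then $X_1$ has density at least $\frac14-o(1)$, so it is close to a quarter or a slab.

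**Case 1: $X_1$ is close to a quarter.** We show that $\mathrm{con}(t)\ge3n^2/2$, which implies (b)–(d).

Since $|X|\le2|X_1|$, the set $X$ is close to $\{x\le n/2\}$. Up to a symmetry fixing the $x$-coordinate, $X_1$ and $X_2$ are close to its halves $y\le n/2$ and $y>n/2$. Each $X_i$ thus has at least $(\frac12-o(1))n^2$ mixed lines in the $y$-direction, and so at most $(\frac12+o(1))n^2$ edges leaving it in the $x$-direction. As it has density $o(1)$ in some layer, it has density at most $\frac12+o(1)$ in every layer.

By ($**$), $Y$ has density at most $\frac35+o(1)$ in each of the first $h$ layers. In each of these layers, the largest of the three parts therefore has density in $[\frac13,\frac34]$. By Lemma 10, each of them contains at least $n$ cut edges.

Suppose that $q$ lines avoid $X$ and $q'$ lines avoid $Y$; again $q,q'=o(n^2)$. In at least $n/3$ of the first $h$ layers, both $X_1$ and $X_2$ have density at least $\frac25$. By Lemma 10, ($*$) and the identity (2), each such layer contains at least $n+\sqrt q$ cut edges. By ($*$), at least $n/3$ later layers each contain at least $2\sqrt{q'}$. Adding the cut edges on lines, we obtain
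$$\mathrm{con}(t)\ge (n^2-q-q')+hn+\tfrac n3\left(\sqrt q+2\sqrt{q'}\right)\ge\tfrac32n^2 .$$

**Case 2: $X_1$ is close to a slab.** We have $|X_1\cap M|<\tau$. Otherwise $X_1$ would have density at least $\frac12-o(1)$, contradicting the minimality of $X$. Let $A,C,B$ be the traces of $X_1,X_2,Y$ on $M$, so that
$$|A|<\tau\le|A|+|C|.$$
Apply Lemma 12 to the parts of $t$, and also to the two bipartitions given by $X_1$ and by $Y$. With $\partial A$, $\partial B$ and $w(A,C,B)$ computed inside $M$, this yields
$$v\ge n^2+|C|+w(A,C,B),\qquad e\ge n^2+\max\{\partial A,\partial B\}. \tag{5}$$

For (b), suppose that $v<3n^2/2$. Then $|C|<n^2/2$, so at least one of $A$ and $A\cup C$ has density in $[\frac14,\frac34]$. By Lemma 10 and (5), $e\ge n^2+n$.

For (c), suppose that $v<n^2+3n$ and $e\le n^2+n$. Then $|C|<3n$, so $A$ and $B$ have densities $\frac25+o(1)$ and $\frac35+o(1)$, while $\partial A,\partial B\le n$. By Lemma 10, for each of them all rows or all columns are mixed. Each therefore consists of consecutive full columns, or full rows, at one end of $M$. They are disjoint and $C\ne\emptyset$, so $C$ is a band between them. Hence $|C|\ge n$ and $w(A,C,B)=2n$, contradicting (5).

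For (d), suppose that $v\le n^2+n+3$. By (5),
$$|C|+w(A,C,B)\le n+3. \tag{6}$$
Again $A$ has density $\frac25+o(1)$, and by Lemma 10 we may assume that all rows are mixed for $A$. The rows thus contain at least $n$ cut edges. Consequently $1\le|C|\le3$, and at most two columns contain cut edges. Among the other columns, some lie in $A$ and some in $B$, so every row meets both. A row meeting $C$ then contains two cut edges, and a column meeting $C$ contains at least one.

By (6), it follows that $|C|=1$ and that the columns contain exactly one cut edge in total. So every column not meeting $C$ lies in $A$ or in $B$, and the other $n-1$ vertices in the column of $C$ lie in a single part. Thus $|A|\equiv0$ or $-1\pmod n$. But $|A|=\tau-1\equiv1\pmod n$, a contradiction. ∎
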